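# Splitting the Reward Costs Logarithmic Q-learning a Horizon Factor and Its Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic Q-learning stores gains and losses in two separate heads. Its original convergence proof sends the regular-space step-size $\beta$ to zero, but in practice $\beta$ is held constant. We ask what the tabular method learns in that case. Let $H=1/(1-\gamma)$. With one active head, the method converges and has error $\tilde O(\beta H)$. With two, the worst-case error of a limit is $\Theta(\min\{\beta H^2,H\})$. When $\beta H$ is large, the method can converge to nearly the worst policy, or alternate forever between nearly the best and nearly the worst. Convergence can fail for every $\beta$ and every $\gamma$, contrary to a published theorem, because the two heads can simulate threshold networks. The same simulation shows that predicting the learned action is PSPACE-hard and that finding an approximate rest point is PPAD-complete.

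## 1 Introduction

In reinforcement learning, low discount factors produce values that span many orders of magnitude. Logarithmic Q-learning (van Seijen et al., 2019) handles this with two devices. It averages update targets in a logarithmic space, and it splits the reward into a positive and a negative part, each with its own head. A preliminary averaging step, with step-size $\beta_{reg}$, limits the bias of the logarithm. The original convergence theorem requires $\beta_{reg}\to0$, whereas the main experiments use $\beta_{reg}=0.1$.

Fatemi and Tavakoli (2022, Theorem 1) later stated that convergence to $Q^*$ also holds for constant $\beta_{reg}$. This conflicts with the underestimation that van Seijen et al. had observed, and our examples confirm that the statement is false. One might still expect convergence to a slightly biased solution, with the biases of the two heads simply adding up. We ask whether this is so.

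It is not, although each device is benign alone. With a linear mapping, the difference of the heads follows Q-learning exactly. With a single logarithmic head, the method solves a risk-sensitive Bellman equation, as happens for other nonlinear updates (Mihatsch and Neuneier, 2002; Shen et al., 2014; Beggs, 2022). With both devices, two actions of equal value can pass different values to the preceding state.

Our main contribution is to determine what this costs. The worst-case error grows by a factor of the horizon, up to a logarithm, so $\beta_{reg}$ must be small compared with $1-\gamma$. Furthermore, no positive constant $\beta_{reg}$ guarantees convergence. Convergence to the worst policy is known under function approximation (Gopalan and Thoppe, 2022). Non-convergence is known in distributional control, but there the means still converge (Bellemare et al., 2017). Our examples are tabular, and the values that select the actions oscillate.

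Finally, we show that the outcome of learning is computationally hard to predict, even when the MDP is known.

## 2 Problem Setting

Consider a finite MDP with rewards $r=R(s,a,s')\in[-1,1]$ and discount factor $\gamma\in(0,1)$. Action sets may depend on the state, and terminal states have value zero. All values lie in $[-H,H]$. Norms are maximum norms.

The mapping is $f(x)=c\ln(x+\varepsilon)+d$, with $\varepsilon=\gamma^k\le1$. We work with the *heads* $Q^\pm=f^{-1}(\tilde Q^\pm)$, initialized in $[0,H]$. The value estimate is $Q=Q^+-Q^-$. For a transition $(s,a,r,s')$, let $\tilde a$ maximize $Q_t(s',\cdot)$, with ties broken arbitrarily. The targets are
$$U_t^\pm=r^\pm+\gamma Q_t^\pm(s',\tilde a),\qquad r^\pm=\max\{\pm r,0\}.$$

Fix $\beta=\beta_{reg}\in(0,1)$ and let $\alpha_t=\beta\,\beta_{log,t}$, where $\beta_{log,t}\in[0,1]$ is the log-space step-size. At the pair $(s,a)$, the update of van Seijen et al. is
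$$\ln(Q^\pm_{t+1}+\varepsilon)=\ln(Q^\pm_t+\varepsilon)+\alpha_t\,\ell\!\left(\frac{U_t^\pm+\varepsilon}{Q_t^\pm+\varepsilon}\right),\qquad \ell(z)=\frac{\ln(1+\beta(z-1))}{\beta}.\tag{1}$$
A head never overshoots its target, so it stays in $[0,H]$.

Step-sizes are chosen before the transition is sampled, and are zero at pairs that are not updated. We assume $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$ at every pair. By *sweeps* we mean that all pairs are updated simultaneously, with a common deterministic $\alpha_t$. Our bounds use
$$\lambda=\frac{\beta(H+\varepsilon)}{1-\beta},\qquad \Lambda=\ln(1+H/\varepsilon).$$

## 3 Analysis of Step-Size Effects

### 3.1 Domains with Positive Rewards

A head that is trained on a fixed random target $U\in[0,H]$ approaches the unique number $C(U)$ with
$$\mathbb E\,\ell\!\left(\frac{U+\varepsilon}{C(U)+\varepsilon}\right)=0.\tag{2}$$
For non-constant $U$, this says that $(C(U)+\varepsilon)/\beta$ is the riskiness of the gamble $U-C(U)$ in the sense of Foster and Hart (2009).

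If $U$ takes the values $\mathbb EU\pm\sigma$ with equal probability, and $\mu=\mathbb EU+\varepsilon$, then the underestimate is
$$\mathbb EU-C(U)=e(\mu):=\frac{\beta\sigma^2}{\mu+\sqrt{\mu^2-\beta(2-\beta)\sigma^2}}.\tag{3}$$
One backup can therefore lose an amount of order $\beta H$. Theorem 1 in Appendix A shows that, with non-negative rewards, these losses hardly accumulate. The method converges, and its total error is at most $\lambda\Lambda$.

### 3.2 Domains with Positive and Negative Rewards

Suppose that two successor states have the same value, but one has larger gains and equally larger losses. The net target is deterministic, yet both heads see a random target. By (3), the smaller head is underestimated more. If the value is negative, the smaller head is $Q^+$, so the agent pays a penalty for a risk that does not exist.

The following *ladder task* charges this penalty at every step. Let $H\ge16$, choose an integer $j$ with $\eta=\gamma^j\in[2/H,1/4]$, and choose $m$ with $\gamma^m<\eta$. Define
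$$N=-(1-\eta)H,\qquad \delta=\min\{2-\eta,\ \beta\eta H/100\},\qquad \Gamma=(1-\eta)\delta H.$$
There are layers $i=0,\dots,m$, each with two states $A_i$ and $B_i$.

- The action *exit* pays $-1$ for $j$ steps. From $B_i$ it then terminates. From $A_i$ it then reaches a state $o$.
- The only action at $o$ starts the endless reward stream $\gamma,-1,\gamma,-1,\dots$, which never returns to $o$. Its value is zero, and both of its exact heads equal $G=\gamma/(1-\gamma^2)$.
- For $i<m$, the action *continue* pays $r_c=\delta-(1-\eta)$ and moves to $A_{i+1}$ or $B_{i+1}$ with equal probability.

Exiting is always worth $N$. Continuing from layer $0$ to layer $m$ is worth $N+\delta H(1-\gamma^m)>N+\Gamma$. Nevertheless, from every initialization the method learns to exit at once.

Theorem 2 proves this and gives an upper bound that matches up to an absolute constant. For example, fix $k$, take $\beta=H^{-1/2}$ and let $\gamma\to1$. One head loses a vanishing fraction of the value range on every non-negative task. Two heads can lose almost the whole range.

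## 4 Computing with Two Heads

### 4.1 Simulating a Threshold Network

The same effect lets a state read which action is greedy at another state. Consider a network with a bit $b_v$ at each node $v$ and *drives*
$$y_v(b)=\theta_v+\sum_uw_{uv}b_u,\qquad |\theta_v|+\sum_u|w_{uv}|\le W,$$
where all coefficients are integers. Let $g\in(0,1)$ be the value of $C$ on a fair coin in $\{0,1\}$, and define
$$\phi(u)=\frac\varepsilon\beta\ln\!\left(1+\frac{\beta u}\varepsilon\right),\qquad \omega(q)=\phi(1)+\phi(\gamma q)-\phi(1+\gamma q),\qquad \omega_*=\omega(g).$$
Since $\phi$ is strictly concave, $\omega$ increases strictly from $\omega(0)=0$.

For small $p>0$, the *network task* has one state per node, with two actions.

- *Flip* terminates with reward $+1$ or $-1$, each with probability $1/2$.
- *Probe*, at $v$, moves to $u$ with probability $p|w_{uv}|$ and reward $\operatorname{sign}(w_{uv})$. Otherwise it terminates with a rational reward
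$$r_v=-p\Big(\omega_*\theta_v+\phi(1)\sum_uw_{uv}\Big)+O(p^2).$$

Let $b_v=1$ if the selected greedy action at $v$ is flip, and $b_v=0$ otherwise. Put $x_v=-Q(v,\text{probe})/(p\omega_*)$. Appendix B shows that, after a transient and up to small errors, learning follows
$$\dot x_v=-x_v+y_v(b),\qquad b_v=\mathbf 1\{x_v>0\}.$$
These are the switching networks of Glass and Kauffman (1973).

### 4.2 Oscillation and Hardness

Rings with negative feedback oscillate in such networks (Glass and Pasternack, 1978), and continuous-time neural networks can carry out space-bounded computation (Orponen, 1997). We use both ideas, in versions that tolerate sampling noise and start from the all-zero table.

A ring gives non-convergence for every $\gamma$, $k$ and $\beta$. When the ring controls the state $o$ of the ladder, the whole policy switches back and forth between exiting and continuing (Theorem 3). When it clocks a circuit, predicting the learned action becomes PSPACE-hard. The network task also makes rest points PPAD-hard to find (Theorem 4). Such hardness is familiar from general-sum stochastic games (Daskalakis et al., 2023; Jin et al., 2023). Here it arises with one agent and one reward.

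## 5 Discussion and Future Work

The two heads share a greedy action that is chosen from their difference, while their biases depend on each head separately. This causes both the extra horizon factor and the oscillations. None of it contradicts the guarantee for $\beta_{reg}\to0$.

Our results are worst-case, and we make no claim about the Atari performance of LogDQN. Non-convergence is proved for sweeps with sufficiently small $\sum_t\alpha_t^2$. For runs that do not converge, our upper bound carries the extra factor $\Lambda$, and we do not know whether it is needed.

## A Proof of the Error Bounds

### A.1 Definitions and Theorems

Define
$$D(u,q)=(q+\varepsilon)\,\ell\!\left(\frac{u+\varepsilon}{q+\varepsilon}\right).$$
A *$\xi$-rest point* consists of heads in $[0,H]$ and a policy $\pi$, supported on actions within $\xi$ of the largest $Q$-value, such that for both signs and all pairs
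$$\Big|\mathbb E_{s',\,a'\sim\pi}\,D\big(r^\pm+\gamma Q^\pm(s',a'),\,Q^\pm(s,a)\big)\Big|\le\xi.$$
A *rest point* is a $0$-rest point.

**Theorem 1.** *Suppose that rewards are non-negative and $Q_0^-=0$. Then $Q_t$ converges w.p. 1 to the unique $[0,H]$-valued solution of*
$$Q^\circ(s,a)=C\big(r+\gamma\max_{a'}Q^\circ(s',a')\big).$$
*Every policy $\pi$ that is greedy for $Q^\circ$ satisfies $Q^*-\lambda\Lambda\le Q^\circ\le Q^\pi\le Q^*$. On some MDP, $\|Q^\circ-Q^*\|\ge\beta H/12$.*

**Theorem 2.** *For rewards of either sign, the following hold.*

1. *W.p. 1, $\limsup_t\|Q_t-Q^*\|\le\lambda\Lambda H$.*
2. *Every rest point has $\|Q-Q^*\|\le\lambda H/2$ and $\|Q^\pi-Q^*\|\le\lambda H$. W.p. 1, if the heads converge, their limit obeys the first bound.*
3. *On the ladder task, the heads converge w.p. 1 from every initialization. At $A_0$, the limiting estimate and the true value of the learned policy both equal $N$, while $V^*(A_0)>N+\Gamma$. One can choose $\eta$ so that $\Gamma\ge\min\{H,\beta H^2/1100\}$. If $\beta H\to\infty$, one can choose it so that $N=-(1-o(1))H$ and $N+\Gamma=(1-o(1))H$.*

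In the proofs, constants in $O(\cdot)$ may depend on $\gamma,k,\beta$.

### A.2 Proof - part 1: tools

**Properties of $C$.** The function $\ell$ is strictly increasing, with $\ell(1)=0$ and $\ell(z)\le z-1$. Hence (2) has a unique solution, $\min U\le C(U)\le\mathbb EU$, and $C$ is monotone. Scaling $U+\varepsilon$ scales $C(U)+\varepsilon$ by the same factor.

For a symmetric two-point target, (2) reads $2\mu e-(2-\beta)e^2=\beta\sigma^2$, where $e=\mathbb EU-C(U)$. Only the smaller root lies in $[0,\sigma]$, which gives (3).

For general $U\in[0,H]$, put $x=C(U)+\varepsilon$ and $Y=U+\varepsilon$. Concavity in $Y\in[0,H+\varepsilon]$ gives
$$\ln(1-\beta+\beta Y/x)\ge\ln(1-\beta)+\frac{Y}{H+\varepsilon}\ln(1+\lambda/x).$$
The left side has mean zero. Using $-\ln(1-\beta)\le\beta/(1-\beta)$ and $1/\ln(1+z)\le1/z+1/2$, we obtain $\mathbb EY\le x+\lambda/2$. Thus
$$0\le\mathbb EU-C(U)\le\lambda/2.\tag{4}$$

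**A potential.** Let $\psi(q)=q+\lambda\ln(1+q/\varepsilon)$, so that $q\le\psi(q)\le q+\lambda\Lambda$ on $[0,H]$. For $u,q\in[0,H]$,
$$D(u,q)\le u-q,\qquad \psi'(q)D(u,q)\ge\psi(u)-\psi(q).\tag{5}$$
The first inequality is $\ell(z)\le z-1$. For the second, put $x=q+\varepsilon$ and $z=(u+\varepsilon)/x$. The difference of its two sides is $(x+\lambda)\ell(z)-x(z-1)-\lambda\ln z$. This vanishes at $z=1$, and its derivative in $z$ is
$$\frac{(z-1)\,\big((1-\beta)\lambda-\beta xz\big)}{z\,(1+\beta(z-1))}.$$
The derivative has the sign of $z-1$ as long as $xz<H+\varepsilon$, which proves (5).

**Drift.** By (1), a head changes by $\alpha_tD(U_t^\pm,Q_t^\pm)+O(\alpha_t^2)$. If $X_t$ is a smooth function of the two heads at one pair, Taylor's formula therefore gives
$$X_{t+1}=X_t+\alpha_tF_t+n_t,\qquad F_t=\sum_\pm\frac{\partial X}{\partial Q^\pm}\,\mathbb E_tD(U_t^\pm,Q_t^\pm).\tag{6}$$
We call $F_t$ the *drift*. The noise $n_t$ is a martingale difference of size $O(\alpha_t)$ plus a term $O(\alpha_t^2)$. Hence $\sum_tn_t$ converges w.p. 1, and we work on that event.

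**Lemma 1.** *If, for some $\iota>0$ and all large $t$, $X_t\ge L$ implies $F_t\le-\iota$, then $\limsup X_t\le L$. The symmetric statement holds for $\liminf$.*

*Proof.* Since $X_t$ is bounded and $\sum\alpha_t=\infty$, it is below $L$ infinitely often. If $u<t$ is the last such time before $t$, then $X_t\le L+\alpha_uF_u+\sum_{u\le i<t}n_i=L+o(1)$. ∎

For a fixed target $U$, let $J(X)=\mathbb E\,\ell((U+\varepsilon)e^{-X})$. Its zero is $\ln(C(U)+\varepsilon)$. On any bounded interval, $-1/\beta\le J'\le-c_0<0$, uniformly in $U\in[0,H]$. For sweeps, we measure time by $\tau=\sum_{i<t}\alpha_i$ and keep the iterates constant between updates.

**Lemma 2.** *(a) If the target of a head converges to $U$ for every transition outcome, the head converges to $C(U)$.*

*(b) Under sweeps, suppose that during a time interval the target is within $\xi$ of $U$ for every outcome. Suppose also that the step-sizes and the partial noise sums of $X=\ln(Q^\pm+\varepsilon)$ are $O(\xi)$. Then $X$ stays within $O(\xi)$ of the solution of $\dot X=J(X)$ with the same starting point. In particular, at time $\tau$ into the interval, the head is within $O(\xi+e^{-c_0\tau})$ of $C(U)$.*

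*Proof.* In (a), the drift of $X$ is $J(X_t)+o(1)$, and Lemma 1 applies. In (b), let $\bar X$ be the starting value plus the integral of the drift. Then $\bar X=X+O(\xi)$ and $\dot{\bar X}=J(\bar X)+O(\xi)$. Its distance $\Delta$ from the exact solution satisfies $\dot\Delta\le-c_0\Delta+O(\xi)$. ∎

### A.3 Proof - part 2: one head

The negative head remains zero. Give tables the distance $\|\ln(Q+\varepsilon)-\ln(Q'+\varepsilon)\|$. Both the maximum and $C$ are non-expansive in these coordinates, by monotonicity and scaling. The map $\ln(v+\varepsilon)\mapsto\ln(r+\gamma v+\varepsilon)$ has derivative at most
$$\gamma'=\frac{\gamma(H+\varepsilon)}{\gamma H+\varepsilon}<1.$$
So $Q^\circ$ exists and is unique.

Let $L$ be the limit superior of the distance from $Q_t$ to $Q^\circ$. Fix a pair and $\iota>0$. Write $X_t=\ln(Q_t+\varepsilon)$ and $X^\circ=\ln(Q^\circ+\varepsilon)$, and let $J$ belong to the target of $Q^\circ$. For large $t$, the inequality $X_t\ge X^\circ+\gamma'L+2\iota$ implies $F_t\le J(X^\circ+\iota)<0$. The symmetric statement also holds. Lemma 1 gives $L\le\gamma'L$, so $L=0$.

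Write $V^\circ=\max_aQ^\circ$. Since $C\le\mathbb E$, we have $Q^\circ\le\mathbb E[r+\gamma V^\circ]$, and hence $Q^\circ\le Q^\pi$. By (2) and (5),
$$\psi(Q^\circ)\ge\mathbb E\,\psi(r+\gamma V^\circ)\ge\mathbb E\big[(1-\gamma)\psi(Hr)+\gamma\psi(V^\circ)\big]\ge\mathbb E\big[r+\gamma\psi(V^\circ)\big],$$
where the middle step uses concavity. As $\psi$ is increasing, this says $\psi(Q^\circ)\ge T\psi(Q^\circ)$, where $T$ is the Bellman optimality operator. Therefore $Q^*\le\psi(Q^\circ)\le Q^\circ+\lambda\Lambda$.

For the lower bound, let an action start, with equal probability, an endless stream of zeros or an endless stream of ones. Its limiting target is $0$ or $H$. By (3), the error is at least $\beta(H/2)^2/(H+2\varepsilon)\ge\beta H/12$. ∎

### A.4 Proof - part 3: two heads

**Statement 1.** Let $L=\limsup\|Q_t-Q^*\|$. At a fixed pair, take $X=\psi(Q^+)-Q^-$. By (5) and (6),
$$F_t\ge\mathbb E_t[\psi(U_t^+)-U_t^-]-X_t\ge TQ_t-X_t\ge Q^*-\gamma L-X_t-o(1).$$
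Lemma 1 gives $\liminf X_t\ge Q^*-\gamma L$, and so $\liminf Q_t\ge Q^*-\gamma L-\lambda\Lambda$. The choice $X=Q^+-\psi(Q^-)$ gives the corresponding upper bound. Thus $L\le\gamma L+\lambda\Lambda$.

**Statement 2.** At a rest point, $Q=C(U^+)-C(U^-)$. Since $\pi$ is greedy, $\mathbb E[U^+-U^-]=TQ=T^\pi Q$, where $T^\pi$ is the Bellman operator of $\pi$. By (4), $\|Q-TQ\|\le\lambda/2$. Hence $Q$ is within $\lambda H/2$ of both $Q^*$ and $Q^\pi$.

Now suppose that the heads converge, and fix a pair. By (6), the $\alpha_t$-weighted averages of both drifts tend to zero. Along a subsequence, the weighted frequencies of the greedy actions converge to a policy that is greedy for the limit. The rest-point equations at this pair hold with that policy, so again $|Q-TQ|\le\lambda/2$ there.

**Statement 3.** Along the deterministic streams, each head runs the one-head method and converges to its exact value. So the heads of exit converge to $(0,(1-\eta)H)$ at $B_i$, and to this vector plus $(\eta G,\eta G)$ at $A_i$.

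We use backward induction from layer $m$. Suppose that exit is eventually greedy in layer $i+1$. The two limiting targets of continue in layer $i$ are then symmetric two-point variables with the same half-width
$$\sigma=\frac{\gamma\eta G}{2}\in\left[\frac{2\eta H}9,\frac{\eta H}4\right].$$
Since $H\ge16$ and $\eta H\ge2$, their shifted means $\mu_\pm=\mathbb EU^\pm+\varepsilon$ satisfy
$$\mu_+\le2+\sigma\le\frac{5\eta H}4,\qquad \mu_-\le\frac{17H}{16},\qquad \mu_--\mu_+=(1-\eta)H-\delta\ge\frac{5H}8.$$
The denominator in (3) is at most $2\mu$ and has derivative at least $2$. Therefore
$$e(\mu_+)-e(\mu_-)\ge\frac{\beta\sigma^2(\mu_--\mu_+)}{2\mu_+\mu_-}>\frac{\beta\eta H}{100}\ge\delta.$$
By Lemma 2(a), the estimate for continue converges to
$$N+\delta-e(\mu_+)+e(\mu_-)<N.\tag{7}$$
This completes the induction.

Choosing $\eta\in[1/8,1/4]$ gives $\Gamma\ge\frac34H\min\{\frac74,\beta H/800\}$, which implies the stated bound. If $\beta H\to\infty$, choose $\eta$ between $(\beta H)^{-1/2}$ and twice that number. Then $\eta\to0$, and eventually $\delta=2-\eta$ and $N+\Gamma=(1-\eta)^2H$. ∎

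## B Proof of Non-Convergence and Hardness

### B.1 Definitions and Theorems

Fix any $\gamma,\beta\in(0,1)$ and $k\ge0$. All runs in this appendix use sweeps and start from $Q_0^\pm=0$.

**Theorem 3.** *For each MDP below there is $c_1>0$ such that the conclusion holds with probability at least $1-\zeta$ whenever $\sum_t\alpha_t^2\le c_1\zeta$.*

1. *There is an MDP with 18 non-terminal states and two actions on which $Q_t$ does not converge.*
2. *For every ladder task, there is an extension on which the true value at $A_0$ of the greedy policy equals $N$ infinitely often and exceeds $N+\Gamma$ infinitely often.*

**Theorem 4.** *Let $\gamma,\beta,\varepsilon$ be fixed and rational.*

1. *The following promise problem is PSPACE-hard. The input is an MDP, a state, and a unary integer $t_*$ that defines $\beta_{log,t}=1/(t+t_*)$. It is promised that some action is, with probability at least $0.99$, the unique greedy action at that state from some time on. Find this action.*
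2. *Finding a $\xi$-rest point is PPAD-complete, already for a sufficiently small constant $\xi>0$ and two actions.*

From now on, constants in $O(\cdot)$ may also depend on $W$, but not on $p$ or on the number $n$ of nodes.

### B.2 Proof - part 1: the simulation

Let $q^\pm$ be the probe heads at $v$, and let $F^\pm$ be their drifts. Their targets have mean $O(p)$, so (5) gives
$$F^\pm\le-q^\pm+O(p).\tag{8}$$

Suppose that all probe heads are $O(p)$ and all flip heads are $\bar q+O(p^2)$, for a common $\bar q\in[0,g]$. Since $D(u,q)=u-q+O((u-q)^2)$, the terminating outcome contributes $r_v-(q^+-q^-)+O(p^2)$ to $F^+-F^-$. Since $D(u,q)=\phi(u)+O(q)$, the move to $u$ contributes
$$pw_{uv}\big[\phi(1+\gamma\bar qb_u)-\phi(\gamma\bar qb_u)\big]+O(p^2)=pw_{uv}\big[\phi(1)-\omega(\bar q)b_u\big]+O(p^2).$$
We sum these terms and divide by $-p\omega_*$. The drift of $x_v$ is then
$$-x_v+\theta_v+\frac{\omega(\bar q)}{\omega_*}\sum_uw_{uv}b_u+O(p).\tag{9}$$
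By linearity, (9) also holds when $b_u$ is a probability of choosing flip. Moreover,
$$Q(v,\text{flip})-Q(v,\text{probe})=p\omega_*\big(x_v+O(p)\big).\tag{10}$$

We now verify the supposition along a run. Consider the noise in (6) for all probe heads and for the logarithms of all flip heads. If $\sum\alpha_t^2\le c_1\zeta/n$, with $c_1$ small in terms of $p$, then $\alpha_t\le p^2$. By Kolmogorov's maximal inequality and a union bound, all partial noise sums are also at most $p^2$ in absolute value, with probability at least $1-\zeta$. We work on this event.

Let $\bar q(\tau)$ be the head that follows $\dot X=J(X)$ from zero with the fair-coin target. It increases strictly to $g$. By Lemma 2(b), every flip head is $\bar q(\tau)+O(p^2)$ at all times. Each probe head is within $O(p^2)$ of its integrated drift, so (8) keeps it $O(p)$.

Replace $x_v$ by its integrated drift, which is continuous and differs from it by $O(p)$. For any tolerance $\nu>0$ and all sufficiently small $p$, we obtain $x_v(0)=0$ and
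$$\Big|\dot x_v+x_v-\theta_v-\rho(\tau)\sum_uw_{uv}b_u\Big|\le\nu,\qquad b_v=\mathbf 1\{x_v>0\}\ \text{ whenever }|x_v|>\nu.\tag{11}$$
Here $\rho=\omega(\bar q)/\omega_*$ increases strictly from $0$ to $1$ and does not depend on the network.

### B.3 Proof - part 2: a clock

**Gates.** A *gate* is a node with $|\theta_v|+\sum_u|w_{uv}|\le20$ whose drive is always an odd integer. It is driven to $1$ if the drive is positive, and to $0$ otherwise. For literals $l_1,l_2$, each of the form $b$ or $1-b$, AND has drive $2(l_1+l_2)-3$ and OR has drive $2(l_1+l_2)-1$.

Take $\nu\le0.005$, and choose $\tau_0$ with $20(1-\rho(\tau_0))\le0.005$. A gate always has $|x|\le21$. After $\tau_0$, a gate driven to $1$ satisfies $\dot x\ge0.99-x$, and symmetrically for $0$. Call a gate *firm* if $|x|\ge1/2$. Since $0.99-22e^{-4}>1/2$, two rules hold after $\tau_0$:

- **(G1)** A gate driven to one value for 4 time units is firm at that value.
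- **(G2)** While a gate is driven to its current value, each of the bounds $|x|\ge0.1$ and $|x|\ge1/2$ persists once it holds.

**A start signal.** Add a node *one* with drive $1$, and a node *go* with drive $1-M+Mb_{\rm one}$, where $M\ge2$. We have $b_{\rm one}=1$ after time $3\nu$. Hence $x_{\rm go}$ stays within $O(M\nu)$ of the solution of
$$\dot Z=-Z+1-M(1-\rho),\qquad Z(0)=0.$$
The function $e^\tau Z$ first decreases and then increases, and $Z\to1$. So $Z$ has exactly one positive zero $\tau_*$. It occurs after $\rho$ reaches $1-1/M$, so we can fix $M$ with $\tau_*\ge\tau_0+13$.

For small $\nu$, we then have $b_{\rm go}=0$ on $[\tau_0,\tau_*-0.1]$ and $b_{\rm go}=1$ after $\tau_*+0.1$. We choose $M$ first, then $\nu$, then $p$. None of them depends on $n$.

**The ring.** For $K\ge8$, add the gates
$$v_1=\text{go}\wedge\neg v_{2K},\qquad v_i=\text{go}\wedge v_{i-1}\quad(2\le i\le2K).$$
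Read node indices modulo $2K$. We claim that there are finite times $\tau_1<\tau_2<\cdots$, at least $0.3$ apart, with this property: on $[\tau_i,\tau_{i+1}]$ the only ring bit that changes is that of $v_i$, and it has its new value from $\tau_i+0.25$ on.

Let $z_i=\pm x_{v_i}$, signed so that the $i$-th change goes from negative to positive. At time $\tau_*-0.1$, all ring gates are firm at $0$. Let $\tau_1$ be the next time that $z_1=-0.1$. We have $\dot z_1\le1.01-z_1$ and
$$1.01-1.51e^{-0.3}<-0.1.\tag{12}$$
So $\tau_1>\tau_*+0.2$, and it is finite by (G1). From then on, all ring drives are $\pm1$.

Assume inductively that at time $\tau_i$ we have $z_i=-0.1$ and $z_{i+1}\le-1/2$, and that every other ring gate has $|x|\ge0.1$ and is driven to its current value. Let $\tau_{i+1}$ be the next time that $z_{i+1}=-0.1$. By (12), $\tau_{i+1}>\tau_i+0.3$. Until $\tau_{i+1}$, the other gates keep their bits by (G2), so $\dot z_i\ge0.99-z_i$. Consequently
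$$z_i(\tau_i+0.25)\ge0.99-1.09e^{-0.25}>0.1.$$
After this, $v_{i+1}$ is driven to its new value, so $\tau_{i+1}$ is finite. At time $\tau_{i+1}$, the gate $v_{i+2}$ has been driven to its current value either since $\tau_0$ or for at least $0.3(2K-1)>4$ time units. It is therefore firm, which completes the induction.

With $K=8$, the network has 18 nodes, and $x_{v_1}$ is at least $1/2$ and at most $-1/2$ infinitely often. This proves statement 1 of Theorem 3.

**Switching the ladder.** Add this network to the ladder task. Make $o$ a gate with drive $2b_{v_1}-1$, by giving it a probe action and letting its reward stream play the role of flip. No node probes $o$, and the heads of the stream converge to $(G,G)$. So (11) remains valid, including at $o$ from some time on.

The greedy heads at $o$ then alternate between $(G,G)+o(1)$ and $(0,0)+O(p)$. Each regime lasts for intervals of length at least $0.6K-5$. Consider the limiting ladder values when the heads at $o$ are fixed at exactly $(G,G)$ or $(0,0)$.

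- With $(G,G)$, exit is strictly preferred in every layer, by (7).
- With $(0,0)$, the states $A_i$ and $B_i$ have identical heads, so all targets are deterministic. By backward induction, continue has value at least $N+\delta$ and is strictly preferred in every layer below $m$.

The part of the task between layer $0$ and $o$ is finite and acyclic. Its step-sizes and tail noise sums tend to zero w.p. 1. Apply Lemma 2(b) backwards through it. Each level multiplies the error by a constant and needs a bounded time to reach a given accuracy, while the preference margins are fixed and positive.

Hence, for small $p$ and large $K$, the corresponding greedy policy is reached within every sufficiently late interval. The true value of probing at $o$ is $O(p)$. The two policies thus have values $N$ and $N+\delta H(1-\gamma^m)+O(p)>N+\Gamma$ at $A_0$. ∎

### B.4 Proof - part 3: hardness

**PSPACE-hardness.** Let $\Psi:\{0,1\}^l\to\{0,1\}^l$ be a circuit whose iterates from $0$ reach a fixed point. Finding the first bit of that fixed point is PSPACE-hard: let $\Psi$ be the step map of a halting polynomial-space machine, with the initial configuration encoded as $0$ and the first bit recording acceptance.

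A *latch* with inputs *data* and *open* consists of three gates:
$$\text{set}=\text{data}\wedge\text{open},\qquad \text{keep}=\text{data}\vee\neg\text{open},\qquad \text{out}=\text{go}\wedge\operatorname{majority}(\text{set},\text{keep},\text{out}).$$
The last gate has drive $2(b_{\rm set}+b_{\rm keep}+b_{\rm out})+4b_{\rm go}-7$. Once go is $1$, rules (G1) and (G2) give three properties.

- If open is $1$ and data is constant for 8 time units, out becomes firm and equal to data.
- If open has been $0$ for the last 4 units, a firm out stays firm, whatever data does.
- If data has been constant for the last 4 units and agrees with a firm out, then out stays firm, whatever open does.

Use two registers $Y$ and $Y'$ of $l$ latches each. Register $Y'$ has data $\Psi(Y)$, computed by gates, and is opened by the gate $v_K\wedge\neg v_{2K}$. Register $Y$ has data $Y'$ and is opened by the gate $\neg v_K\wedge v_{2K}$. By time $\tau_0+12$, before go rises, both registers are closed and firm at zero.

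The times $\tau_K,\tau_{2K},\dots$ cut the run into phases of length at least $0.3K$. These repeat in the order: both registers closed, $Y'$ open, both closed, $Y$ open. While one of $v_K,v_{2K}$ is changing, the other holds the inactive register closed.

Choose $K$ with $0.3K\ge4(\operatorname{depth}\Psi+5)$. Then the circuit settles in the first phase, and each opening, loading and closing finishes within its phase. A register's data does not change while it closes. By the three properties, every revolution replaces $Y$ by $\Psi(Y)$. At the fixed point, the third property keeps $Y$ constant forever.

The greedy action at the first output of $Y$ therefore gives the answer. The MDP has polynomial size, and $t_*=O(n/c_1)$ makes the failure probability at most $0.01$.

**PPAD-hardness.** Deligkas et al. (2022, Theorem 2.1) prove that the following problem is PPAD-complete. Each node is the output of exactly one NOR or PURIFY gate, and must be assigned $0$, $1$ or $\bot$.

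- A NOR gate must output $1$ if both inputs are $0$, and $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must be a bit, and both must copy the input if it is a bit.

Give a NOR output the drive $1-2b_u-2b_{u'}$. Give the two PURIFY outputs the drives $4b_u-1$ and $4b_u-3$. Take a $\xi$-rest point of the network task with $\xi\le p^2$, and set $b_v=\pi(\text{flip}\mid v)$.

Since $J'\le-c_0$, the flip heads are $g+O(p^2)$. By (8), the probe heads are $O(p)$. So (9) gives $x_v=y_v(b)+O(p)$. For a small constant $p$, (10) now forces $b_v=1$ when $y_v\ge1$, and $b_v=0$ when $y_v\le-1$.

Read fractional values of $b_v$ as $\bot$. The NOR conditions and the copying condition follow directly. If $b_u\ge1/2$, the first PURIFY output is $1$. Otherwise, the second is $0$. The assignment is therefore a solution.

**Membership in PPAD.** Given heads, let $\pi(a\mid s)$ be proportional to
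$$\max\{0,\ Q(s,a)-\max_{a'}Q(s,a')+\xi\}.$$
Map each head $q$, with target $U$ under $\pi$, to
$$\exp\big(\mathbb E\ln((1-\beta)q+\beta U+\varepsilon)\big)-\varepsilon.$$
This map sends the cube of heads into itself. It can be evaluated to any precision in polynomial time, and its Lipschitz constant is polynomial in the input size and $1/\xi$. Finding a point that such a map moves by at most a given amount is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010).

The map changes $\ln(q+\varepsilon)$ by $\beta\,\mathbb ED(U,q)/(q+\varepsilon)$. A point that moves by at most $\beta\varepsilon\xi/(H+\varepsilon)$ is thus a $\xi$-rest point. ∎
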